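# Learning Overcomplete Dictionaries via Alternating Minimization at Optimal Sparsity from a Constant Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse coding, every sample is a combination of $s$ of the $r$ atoms of an unknown dictionary in $\mathbb R^d$. We give an alternating procedure that reuses its samples and converges linearly to the exact dictionary once each atom is known to a constant accuracy. The dictionary must satisfy a restricted isometry property (RIP) and a spectral bound. The sparsity may reach the compressed sensing limit $s\log(er/s)=O(d)$. The non-zero coefficients may be arbitrarily small and need not be centered. For $r=O(d)$ we use $O(r+(r/s)\log r)$ samples, so that sparsity, radius and sample size are simultaneously optimal up to constants. For $r$ polynomial in $d$ we use $O((r^2/d)\log r)$ samples, or $O(r\log r)$ from radius $O(1/\sqrt s)$. The main new ingredient is a thresholding step that selects the supports of all samples jointly, under a spectral constraint.

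## 1 Introduction

Dictionary learning asks for the factors in
$$Y=A^*X^*,\qquad A^*\in\mathbb R^{d\times r},\quad X^*\in\mathbb R^{r\times n},$$
given only $Y$ and the promise that the columns of $X^*$ are $s$-sparse. The dictionary is overcomplete when $r>d$. The usual approach alternates between sparse recovery of the coefficients and a least squares fit of the dictionary.

Agarwal, Anandkumar, Jain and Netrapalli [1] proved that such a method converges linearly to an RIP dictionary. Their theorem needs $s=O(d^{1/6})$, an initial error of $O(1/s^2)$ per atom, and order $r^2\log r$ samples. Later analyses allow larger sparsity and radius. However, they draw new samples in each round and assume that the non-zero coefficients are centered and bounded away from zero. We improve on their sparsity and radius without these requirements.

### 1.1 Summary of Results

The table compares local guarantees for overcomplete dictionaries, with constants omitted.

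| | Sparsity | Radius | Samples | Small coefficients allowed |
|---|---|---|---|---|
| Agarwal et al. [1] | $d^{1/6}$ | $1/s^2$ | $r^2\log r$ | yes |
| Rambhatla et al. [21] | $\sqrt d/\log d$ | $1/\log d$ | $\tilde O(rs^2)$ per round | no |
| Ruetz and Schnass [23] | $d/\log r$ | $1/\log r$ | grows with accuracy | no |
| Theorem 3.1, $r=O(d)$ | $d$ | $1$ | $r+(r/s)\log r$ | yes |
| Theorem 3.1 | $d/\log(er/d)$ | $1$ | $(r^2/d)\log r$ | yes |
| Theorem 3.2 | $d/\log(er/d)$ | $1/\sqrt s$ | $r\log r$ | yes |

The experiments in [1] suggested that $O(r)$ samples suffice when $r=O(d)$. For our procedure, Theorem 3.1 proves this whenever $s\ge\log r$.

Our procedure differs from that of [1]. It has a preprocessing stage, and it decodes all samples together, a direction proposed in the conclusion of [1]. We also make four assumptions that [1] does not:

- The RIP constant is a sufficiently small constant, rather than $0.1$.
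- $r$ is at most polynomial in $d$.
- The law of the non-zero coefficients is not a point mass.
- The initial estimate is independent of the samples.

### 1.2 Related Work

**Local optima.** Geng, Wang and Wright [14] show that an overcomplete dictionary is a local minimum of the $\ell_1$ criterion. This does not give a method for reaching it.

**Alternating minimization for sparse coding.** Arora, Ge, Ma and Moitra [3] reach sparsity $\sqrt d/\log d$ and radius $1/\log d$ for incoherent dictionaries. Rambhatla, Li and Haupt [21] remove the bias of that method. Chatterji and Bartlett [10] treat sparsity $O(\sqrt d)$ under entrywise conditions. Schnass [24] obtains radius $1/\sqrt{\log r}$ for thresholding and $K$-means. Ruetz and Schnass [23] allow sparsity $d/\log r$ and non-uniform supports. They also allow distant starting points whose cross-Gram matrix with $A^*$ is diagonally dominant by a logarithmic factor. Both [23] and [24] recover the dictionary only approximately. For complete dictionaries, linear sparsity is treated in [18, 25].

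**Guaranteed dictionary estimation.** Sum-of-squares methods [5, 19] tolerate linear sparsity, but in polynomial time they guarantee only constant accuracy. Novikov and White [20] need no initialization and reach sparsity $d/\mathrm{polylog}\,d$. They assume nearly tight incoherent dictionaries and coefficients bounded away from zero.

**Techniques.** Several ingredients are borrowed.

- Subtracting samples to symmetrize them is noted in [20].
- Keeping estimates in a convex set with a spectral constraint appears in [3].
- Our preprocessing is one FastICA step [16], written for unwhitened data.
- Thresholding onto a restricted family of supports comes from model-based compressed sensing [6].
- Fractional weights under a spectral constraint come from robust statistics [12].

**Notation.** $X_i$, $X^k$ and $X_{ki}$ denote a column, a row and an entry. The norm $\|\cdot\|$ is Euclidean or spectral, and $\circ$ is the entrywise product. Scalar functions act entrywise. We write
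$$\|\Gamma\|_{[2s]}=\max_{|J|\le2s}\|\Gamma_J\|,\qquad \delta_{2s}=\max_{|J|\le 2s}\|A_J^{*\top}A^*_J-I\|.$$
Let $\|\cdot\|_\sharp$ be the norm on $\mathbb R^r$ whose unit ball is the convex hull of the $2s$-sparse unit vectors [2]. For matrices, $\|H\|_\sharp^2=\sum_i\|H_i\|_\sharp^2$.

A matrix $w$ with entries in $[0,1]$ is *admissible* if its column sums are at most $2s$. We put $\|U\|_w^2=\sum w_{ki}U_{ki}^2$. Each column of an admissible $w$ is a convex combination of indicators of sets of size at most $2s$. Convexity and Cauchy–Schwarz therefore give
$$\begin{gathered}\|\Gamma H\|_F\le\|\Gamma\|_{[2s]}\|H\|_\sharp,\qquad \|\Gamma^\top U\|_w\le\|\Gamma\|_{[2s]}\|U\|_F,\\ \|\Gamma H\|_w\le\max_{|I|,|J|\le2s}\|\Gamma_{I,J}\|\,\|H\|_\sharp,\qquad \|w\circ U\|_\sharp\le\|U\|_w.\end{gathered}\tag{1}$$

## 2 Algorithm

Write $n=4m$, $\theta=s/r$, $N=\theta m$ and $\rho=1/120$. Let $M$ bound the coefficients and let $L$ bound $\|A^*\|$. Let $\tau<1/10$ be the absolute constant chosen in the proof of Lemma 3.2. Fix an odd $C^2$ function $\varphi$, with $\varphi,\varphi',\varphi''$ bounded, such that
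$$\varphi=0\ \text{ on }[-\tau,\tau],\qquad |\varphi(t)-t|\le2\tau\ \text{ for }|t|\le3M.$$

**Algorithm 1.** The input is $Y$, an estimate $A(0)$, and a bound $\epsilon_0$ on its column errors.

*Preprocessing.*

1. Split the differences $Y_{2i}-Y_{2i-1}$ into two $d\times m$ batches, $Y'=A^*X'$ and $Y''=A^*X''$.
2. Without using the samples, find $W$ with $\|W\|\le L$ and $\|W_k-A(0)_k\|\le\epsilon_0$ for all $k$.
3. Put $U=W^\top Y'$, and let $\Lambda$ be the diagonal matrix of row averages of $\varphi'(U)$. Obtain $B$ by normalizing the columns of $Y'(\varphi(U)-\Lambda U)^\top$.
4. Put $Z(0)=\varphi(W^\top Y'')$, and define
$$\mathcal C=\{Z:\|Z-Z(0)\|\le\rho\sqrt N\},$$
$$\mathcal W=\Big\{w\text{ admissible}:\ \|B^\top\Delta Z(0)\|_w\le\rho\sqrt N\|\Delta\|_F\ \text{ for all }\Delta\in\mathbb R^{d\times r}\text{ with }\operatorname{diag}(B^\top\Delta)=0\Big\}.$$

*For $t=0,1,2,\dots$:*

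5. Least squares: $A(t+1)=\arg\min\{\|Y''-AZ(t)\|_F:\ \langle B_k,A_k\rangle=1\text{ for all }k\}$.
6. Gradient step: $V=Z(t)+B^\top(Y''-A(t+1)Z(t))$.
7. Threshold: choose $w\in\mathcal W$ maximizing $\|V\|_w^2$.
8. Project: choose $Z(t+1)\in\mathcal C$ minimizing $\|Z(t+1)-w\circ V\|_\sharp$.

The output $\hat A(t)$ is $A(t)$ with its columns normalized.

The constraint defining $\mathcal W$ is a single linear matrix inequality in $w$. Every step is therefore explicit or is a convex program of polynomial size. As in [1], we assume that these programs are solved exactly.

Without the spectral constraint, step 7 would keep the $2s$ largest entries of each column. This cannot remove an error that adds a small multiple of one row of $X''$ to another, since the spurious entries look like small true coefficients. The constraint excludes any support on which a change of dictionary has a large effect.

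## 3 Main results and their proofs

### 3.1 Assumptions

The columns of $A^*$ have unit norm. Fix $M,\mu_1,\mu_2,K\ge1$. The constants $\gamma$ and $C$ are supplied by the theorems.

- **(A1) RIP.** $\delta_{2s}\le\gamma$.
- **(A2) Spectral condition.** $\|A^*\|\le L:=\mu_1\sqrt{r/d}$, and $d\le r\le d^{\mu_2}$.
- **(A3) Non-zero entries.** The entries on the supports are i.i.d., independent of the supports, have variance $1$, and are at most $M$ in absolute value.
- **(A4) Sparsity.** The supports are independent uniform $s$-subsets of $\{1,\dots,r\}$, and $s\log(er/s)\le\gamma d$.
- **(A5) Sample size.** One of the following holds:
  - **(a)** $n\ge C(r^2/d)\log r$;
  - **(b)** $r\le Kd$ and $n\ge C\big(r+(r/s)\log r\big)$.
- **(A6) Initial dictionary.** $A(0)$ is independent of $Y$, and $\|z_kA(0)_k-A_k^*\|\le\epsilon_0$ for all $k$ and some signs $z_k$.

Assumption (A3) places no condition on the mean or on the mass near zero. Independent uniform unit columns satisfy (A1) and the norm bound in (A2) with high probability, once $s\log(er/s)/d$ is a small enough constant.

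### 3.2 Guarantees for Alternating Minimization

**Theorem 3.1 (Linear convergence from a constant radius).** There are $\gamma,C>0$, depending only on $M,\mu_1,\mu_2$, and also on $K$ in case (A5b), with the following property. Assume (A1)–(A6) with $\epsilon_0=\gamma$. Then, with probability at least $0.99$,
$$\|\hat A(t)\operatorname{diag}(z)-A^*\|_F\le2^{-t}\sqrt r\qquad\text{for all }t\ge1.\tag{2}$$

A closer start removes the factor $r/d$ from (A5a).

**Theorem 3.2 (Fewer samples for large overcompleteness).** There are $\gamma,C>0$, depending only on $M,\mu_1,\mu_2$, with the following property. Assume (A1)–(A4), $n\ge Cr\log r$, and (A6) with $\epsilon_0=\gamma/\sqrt s$. In step 3, take $B$ to be $W$ with normalized columns. Then (2) holds with probability at least $0.99$.

**Remarks.** Under (A5b), each of the three parameters has the best possible order.

- RIP itself forces $s\log(er/s)=O(d)$ [13, Chapter 10].
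- Up to sign, two unit vectors are at distance at most $\sqrt2$.
- If $dn<(d-1)r$, the map $A\mapsto AX^*$ is injective on no open set of unit-norm dictionaries, by invariance of domain. With fewer than a small multiple of $(r/s)\log r$ samples, some atom is likely to be unused.

The failure probability can be reduced to $\delta$ by taking the entrywise median of $O(\log(1/\delta))$ runs on disjoint samples. If three quarters of the runs satisfy (2), the median satisfies it with an extra factor $2$.

Once the error in (2) is a small constant, $\hat A(t)$ satisfies RIP. Then $\ell_1$ minimization [9] recovers each column of $X^*$, up to the signs $z$, with error $O(2^{-t}M\sqrt{rs})$.

### 3.3 Using Local Convergence for Complete Recovery

A constant radius matches the accuracy of Ma, Shi and Steurer [19, Theorem 1.7]. For any fixed bound on $\|A^*\|$ and any fixed accuracy, they give an even integer $k$, a constant $\tau_0>0$, and an algorithm that estimates the atoms to that accuracy with $d^{O(k)}$ time and samples. They require that $\mathbb Ex_i^k=1$, that $\mathbb Ex_i^{k/2}x_j^{k/2}\le\tau_0$ for $i\ne j$, and that non-square monomials of degree $k$ have mean zero. If the law in (A3) is symmetric and $\theta\le\tau_0$, these conditions hold after rescaling. Running their algorithm on separate samples gives the following.

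**Corollary 3.1 (Exact recovery).** Assume (A1)–(A4) with $r\le Kd$, a known symmetric coefficient law, and $\gamma$ sufficiently small. Whenever the algorithm of [19] succeeds, Algorithm 1 started from its output recovers $A^*$ up to signs and permutation with probability at least $0.99$. Accuracy $\epsilon$ takes $O(\log(r/\epsilon))$ rounds. The sample size is polynomial in $d$ and independent of $\epsilon$.

### 3.4 Overview of Proof

We use three conventions.

- The symbol $\lesssim$ hides factors that depend on the fixed parameters, but not on $\gamma$ or $C$.
- A quantity is $o(1)$ if it can be made arbitrarily small, uniformly in $d,r,s,n$, by taking $\gamma$ small and $C$ large.
- "W.h.p." means with probability at least $1-\eta$, for a small constant $\eta$ fixed in advance. We use a bounded number of such events, so Markov's inequality suffices to turn bounds in expectation into bounds w.h.p.

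Put $\kappa=\theta L^2=\mu_1^2s/d$. Since $L\ge1$, the assumptions give
$$d\ge1/\gamma,\qquad\theta\le\kappa,\qquad\kappa\log(e/\theta)=o(1),\qquad L^2(s+\log r)=o(N).\tag{3}$$
The algorithm commutes with sign changes of the columns of $A(0)$, so we take all $z_k=1$. Then $A^*$ is feasible in step 2, and $\|W_k-A_k^*\|\le2\epsilon_0$. We condition on $W$.

Let $\chi$ be the $0/1$ matrix whose $i$-th column marks the union of the two supports that form $X_i''$. It is admissible. The first lemma is deterministic, and it does not involve the sizes of the coefficients.

**Lemma 3.1 (Error in sparse recovery).** Suppose that $\chi\in\mathcal W$, that $X$ is supported on $\chi$, and that $w$ maximizes $\|V\|_w$ over $\mathcal W$. Then
$$\|w\circ V-X\|_\sharp\le3\max_{w'\in\mathcal W}\|V-X\|_{w'}.$$

A dictionary with constant column errors can have linearly dependent subsets of constant size, so $W$ need not satisfy RIP. The next two lemmas show that preprocessing overcomes this.

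**Lemma 3.2 (Initial coefficients).** W.h.p., $1.3\sqrt N\le\sigma_r(X'')\le\|X''\|\lesssim\sqrt N$, and
$$\|Z(0)-X''\|\le\tfrac\rho4\sqrt N,\qquad\|Z(0)-X''\|_\sharp\le\tfrac\rho2\sqrt{rN}.$$

**Lemma 3.3 (Accuracy on sparse vectors).** W.h.p., $\|B-A^*\|_{[2s]}=o(1)$ and $\|B\|\lesssim L$.

The last lemma will show that the true support belongs to $\mathcal W$.

**Lemma 3.4 (Off-diagonal bound).** W.h.p., every $\Delta$ with $\operatorname{diag}(B^\top\Delta)=0$ satisfies
$$\|B^\top\Delta X''\|_\chi\le o(1)\sqrt N\|\Delta\|_F.$$

Given these events, the analysis of the iteration is deterministic. This is why the samples can be reused.

### 3.5 Detailed Proof of Theorem 3.1

Let $c_k=\langle B_k,A_k^*\rangle$, so that $1-o(1)\le c_k\le1$. Put $A^\circ=A^*\operatorname{diag}(c)^{-1}$ and $X^\circ=\operatorname{diag}(c)X''$. Then $Y''=A^\circ X^\circ$, and $A^\circ$ is feasible in step 5.

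Splitting index sets into blocks of size at most $s$ shows that $\delta_{4s}\le4\delta_{2s}$. Hence (A1) and Lemma 3.3 give
$$\|B\|_{[2s]}\le2,\qquad\|A^\circ\|_{[2s]}\le2,\qquad\max_{|I|,|J|\le2s}\|(B^\top A^\circ-I)_{I,J}\|\le\rho.$$
The matrix $X^\circ-X''$ has spectral norm $o(\sqrt N)$ and $2s$-sparse columns. So Lemma 3.2 gives
$$\sigma_r(X^\circ)\ge\sqrt N,\qquad X^\circ\in\mathcal C,\qquad\|Z(0)-X^\circ\|_\sharp\le\rho\sqrt{rN}.$$
If $\operatorname{diag}(B^\top\Delta)=0$, then Lemma 3.4 and (1) give
$$\|B^\top\Delta Z(0)\|_\chi\le\|B^\top\Delta X''\|_\chi+2\|\Delta\|_F\|Z(0)-X''\|\le\rho\sqrt N\|\Delta\|_F.$$
Thus $\chi\in\mathcal W$.

Consider one round. Write $Z=Z(t)$, $H=Z-X^\circ$ and $\Delta=A(t+1)-A^\circ$.

*Dictionary error.* We have $Y''-A(t+1)Z=-A^\circ H-\Delta Z$. By step 5, $-\Delta Z$ is the orthogonal projection of $A^\circ H$ onto the subspace $\{\Delta'Z:\operatorname{diag}(B^\top\Delta')=0\}$. Therefore
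$$\|\Delta Z\|_F\le\|A^\circ H\|_F\le2\|H\|_\sharp.$$
Both $Z$ and $X^\circ$ lie in $\mathcal C$, so $\sigma_r(Z)\ge(1-2\rho)\sqrt N$. It follows that
$$\sqrt N\|\Delta\|_F\le3\|H\|_\sharp.\tag{4}$$

*Coefficient error.* Step 6 gives
$$V-X^\circ=(I-B^\top A^\circ)H-B^\top\Delta Z(0)-B^\top\Delta(Z-Z(0)).$$
Fix $w'\in\mathcal W$. We bound the first term by (1), the second by the definition of $\mathcal W$, and the third by (1) and $Z\in\mathcal C$. With (4), this yields
$$\|V-X^\circ\|_{w'}\le\rho\|H\|_\sharp+\rho\sqrt N\|\Delta\|_F+2\rho\sqrt N\|\Delta\|_F\le10\rho\|H\|_\sharp.$$
Since $X^\circ\in\mathcal C$, step 8 at most doubles the distance to $X^\circ$. By Lemma 3.1,
$$\|Z(t+1)-X^\circ\|_\sharp\le60\rho\|H\|_\sharp=\tfrac12\|Z(t)-X^\circ\|_\sharp.$$

Induction and (4) give $\|A(t)-A^\circ\|_F\le6\rho\,2^{-t}\sqrt r$. The columns of $A^\circ$ have norm at least $1$, so normalizing at most doubles the error. This proves (2). ∎

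## 4 Conclusions

When $r=O(d)$, an alternating method recovers an RIP dictionary exactly, with optimal orders of sparsity, radius and sample size. Joint decoding removes the need for a gap between zero and non-zero coefficients. Its cost is a semidefinite program in every round, and we have not optimized the constants. We do not know whether decoding each sample separately can match these guarantees. We also do not know whether a constant radius and $O(r\log r)$ samples can be achieved together when $r\gg d$.

## A Proofs for alternating minimization

Section A.1 proves the main lemmas and Theorem 3.2. It relies on the technical lemmas of Section A.2.

Let $X$ denote either $X'$ or $X''$. A generic column is $x=x^{(1)}-x^{(2)}$, where the two terms are independent and have supports $S^{(1)}$ and $S^{(2)}$. Put $S=S^{(1)}\cup S^{(2)}$ and $\Sigma=\mathbb Exx^\top$. Let $S_i$ be the set $S$ for column $i$, and let $\Omega_k=\{i:k\in S_i\}$.

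Write $W^\top A^*=D+G$, where $D$ is diagonal with entries $D_k$, and $G$ has zero diagonal. We use the following facts repeatedly.

- $|D_k-1|\le2\gamma$ and $\|G\|\lesssim L^2$.
- The rows and columns of $G$ have norm $\lesssim L$. Hence $\|G\circ G\|\lesssim L^2$, by Schur's test.
- The $s$ largest entries of a row of $G$ have norm at most $\gamma+2\gamma\sqrt{1+\gamma}\le4\gamma$, by (A1). Hence its other entries are at most $4\gamma/\sqrt s$ in absolute value.

We take $\gamma$ so small that $4M\gamma\le\tau/4$. Define
$$\nu=Gx,\qquad u=Dx+\nu,\qquad R=R(x)=\varphi(u)-\varphi(Dx),$$
$$F=\{k:|\nu_k|>\tau/4\},\qquad T=S\cup F,\qquad\bar\Lambda=\operatorname{diag}(\mathbb E\varphi'(u_k)).$$
The vectors $\varphi(u)$, $\varphi'(u)$ and $R$ have bounded entries and vanish outside $T$. Also $\|R\|\lesssim\|\nu\|\lesssim L\sqrt s$. Lemma A.3 gives $\mathbb P(k\in T)\lesssim\theta$, so $\|\bar\Lambda\|\lesssim\theta$. We write $R(X)$ for the matrix with columns $R(X_i)$.

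### A.1 Proofs of main lemmas

**Proof of Lemma 3.1.** Put $\Xi=V-X$. Then
$$w\circ V-X=\chi\circ\Xi+(1-\chi)\circ w\circ\Xi-\chi\circ(1-w)\circ V.$$
By (1), the first two terms have $\sharp$-norms at most $\|\Xi\|_\chi$ and $\|\Xi\|_w$. The squared $\sharp$-norm of the third is at most
$$\sum\chi_{ki}(1-w_{ki})V_{ki}^2\le\sum(1-\chi_{ki})w_{ki}V_{ki}^2\le\|\Xi\|_w^2.$$
The first inequality is a rearrangement of $\|V\|_\chi^2\le\|V\|_w^2$. The second holds because $V=\Xi$ outside $\chi$. ∎

**Proof of Lemma 3.2.** Lemmas A.1 and A.2(b) give $\|XX^\top-m\Sigma\|=o(N)$ and $2NI\preceq m\Sigma\preceq4M^2NI$. This bounds the singular values.

Next, $Z(0)-X=\psi(X)+R(X)$, where $\psi_k(t)=\varphi(D_kt)-t$. On $[-2M,2M]$ we have $|\psi_k|\le3\tau$. Choose $\tau=\rho/(15C_1)$, where $C_1\ge1$ is the absolute constant of Lemma A.2(a). That lemma and Lemma A.7 give
$$\|Z(0)-X\|\le(\rho/5+o(1))\sqrt N\le\tfrac\rho4\sqrt N.$$

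The part of $Z(0)-X$ on $\chi$ has $\sharp$-norm equal to its Frobenius norm, which is at most $\frac\rho4\sqrt{rN}$. The remaining part $H$ has bounded entries, supported on the sets $F$. Apply (1) with $w\equiv2\theta$, and then Lemma A.3:
$$\mathbb E\|H\|_\sharp^2\le\frac{\mathbb E\|H\|_F^2}{2\theta}\lesssim mr\theta^3=o(rN).\qquad∎$$

**Proof of Lemma 3.3.** The matrix $B$ is the column normalization of
$$\tilde B=A^*\Big[\tfrac1mX\varphi(DX)^\top+\tfrac1mXR(X)^\top-\tfrac1mXX^\top(D+G)^\top\Lambda\Big].$$
By Lemmas A.2(b) and A.7 and by (3), each of the three sample averages is within $o(\theta/L)$ of its mean in spectral norm. Bernstein's inequality and a union bound give
$$\|\Lambda-\bar\Lambda\|\lesssim\theta\sqrt{(\log r)/N}=o(\theta/L).$$
Since $\|\Sigma\|,\|\bar\Lambda\|\lesssim\theta$ and $\theta\|D+G\|\le\kappa$, we obtain $\|\tilde B-\bar B\|=o(\theta)$, where
$$\bar B=A^*\,\mathbb E[x\varphi(Dx)^\top]+A^*\,\mathbb E[x(R-\bar\Lambda\nu)^\top]-A^*\Sigma D\bar\Lambda.$$

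The last term has spectral norm $\lesssim L\theta^2=o(\theta)$. The middle term has $[2s]$-norm $o(\theta)$ by Lemma A.6. Its spectral norm is $\lesssim L\theta$, by Lemma A.5, the bound $\|\bar\Lambda G\|\lesssim\kappa$, and Cauchy–Schwarz.

For the first term, exchangeability shows that the off-diagonal entries in column $k$ of $\mathbb E[x\varphi(Dx)^\top]$ share a value $\omega_k$. Thus
$$\mathbb E[x\varphi(Dx)^\top]=\operatorname{diag}(h)+\mathbf 1\omega^\top$$
for some vector $h$. Average over the signs of Lemma A.1 in
$$(r-1)\omega_k=\mathbb E\sum_{j\ne k}x_j\varphi(D_kx_k).$$
Only an index $j$ in the block of $k$ contributes, so $|\omega_k|\lesssim\theta/r$. Hence
$$\|A^*\mathbf 1\omega^\top\|_{[2s]}\lesssim L\sqrt r\cdot\sqrt s\,\theta/r=\theta\sqrt\kappa,\qquad\|A^*\mathbf 1\omega^\top\|\lesssim L\theta.$$

Since $\mathbb Ex_k^2\ge2\theta\ge\mathbb P(k\in S)$, Cauchy–Schwarz gives $\mathbb E|x_k|\le\mathbb Ex_k^2$. Therefore $\mathbb E[x_k\varphi(D_kx_k)]\ge(1-3\tau)\mathbb Ex_k^2$, and $\theta\le h_k\lesssim\theta$.

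We conclude that $\tilde B\operatorname{diag}(h)^{-1}$ has spectral norm $\lesssim L$ and is within $o(1)$ of $A^*$ in $[2s]$-norm. Its columns have norm $1+o(1)$, so normalizing preserves both bounds. ∎

**Proof of Lemma 3.4.** Let $\Gamma=B^\top\Delta$, which has zero diagonal. Let $X^{\setminus k}_{\Omega_k}$ be $X$ restricted to the columns in $\Omega_k$, with row $k$ removed. By Lemmas 3.3 and A.2(c),
$$\|\Gamma X\|_\chi^2\le\sum_k\|\Gamma^k\|^2\,\|X^{\setminus k}_{\Omega_k}\|^2\lesssim L^2\|\Delta\|_F^2\,(\theta N+s+\log r).$$
By (3), this is $o(N)\|\Delta\|_F^2$. ∎

**Proof of Theorem 3.2.** Here $s\log r=o(N)$. Lemmas A.1–A.5 use the sample size only through $s+\log r=o(N)$, so they remain valid. We verify the conclusions of Lemmas 3.2–3.4. Section 3.5 then applies unchanged.

*Lemma 3.3.* This follows from $\|W-A^*\|_{[2s]}\le2\epsilon_0\sqrt{2s}\le3\gamma$ and $\|W\|\le L$.

*Lemma 3.2.* Every $2s\times2s$ submatrix of $G$ now has norm $o(1)$. So the $2s$ largest entries of $\nu$ have norm $o(\sqrt s)$, which forces $|F|<2s$ and $\|R\|^2\lesssim s$. By (T1) below and Lemma A.5,
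$$\mathbb E\|R(X)\|^2\lesssim\kappa N+s\log r=o(N).$$
This replaces the only use of Lemma A.7 in the proof of Lemma 3.2.

*Lemma 3.4.* On the subspace $\operatorname{diag}(B^\top\Delta)=0$, which has dimension at most $r^2$, consider the i.i.d. quadratic forms
$$Q_i(\Delta)=\sum_{k\in S_i}\langle B_k,\Delta X_i\rangle^2.$$
They satisfy $0\le Q_i(\Delta)\lesssim s\|\Delta\|_F^2$. With $\Gamma=B^\top\Delta$, averaging over the signs of Lemma A.1 gives
$$\mathbb EQ_i(\Delta)\lesssim\sum_{j\ne k}\Gamma_{kj}^2\,\mathbb P(j,k\in S)\lesssim\theta\kappa\|\Delta\|_F^2.$$
By (T1), the form $\sum_iQ_i$ has expected norm $\lesssim\kappa N+s\log r=o(N)$. ∎

### A.2 Main Technical Lemmas

We use four published matrix bounds.

**(T1)** [27, Chapters 5 and 6]. Let $Q_1,\dots,Q_m$ be i.i.d. $q\times q$ matrices with $q\ge2$ and $\|Q_i\|\le b$. Let $v=\max(\|\mathbb EQ_1Q_1^\top\|,\|\mathbb EQ_1^\top Q_1\|)$. Then
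$$\mathbb E\Big\|\sum Q_i-m\,\mathbb EQ_1\Big\|\lesssim\sqrt{mv\log q}+b\log q.$$
If $Q_i\succeq0$, then $\mathbb E\|\sum Q_i\|\lesssim m\|\mathbb EQ_1\|+b\log q$.

**(T2)** [4, Theorem 3.1], with Talagrand's inequality [7, Theorem 6.10]. Take a fixed matrix with at most $r$ rows, entries in $[-1,1]$, and at most $h$ non-zero entries in each row and column. Multiply its entries by independent uniform signs. With probability at least $1-r^{-3}$, the result has norm at most $C_0(\sqrt h+\sqrt{\log r})$, where $C_0$ is absolute.

**(T3)** [8, Theorem 2.1]. Let $\Gamma$ have $q\ge2$ rows and independent centered Gaussian entries of variance at most $1$. Suppose the variances sum to at most $a$ in each column and at most $b$ in each row. Then
$$\mathbb E\|\Gamma\Gamma^\top-\mathbb E\Gamma\Gamma^\top\|\lesssim\sqrt{ab}+a+\sqrt{b\log q}+\log q.$$

**(T4)** [26, Theorem 1]. Let $y_1,\dots,y_m\in\mathbb R^r$ be i.i.d., centered and isotropic, with $m\ge2r$. Suppose $\mathbb E|\langle v,y_1\rangle|^3\le b$ for all unit $v$. With probability at least $1-1/r$,
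$$\Big\|\sum y_iy_i^\top\Big\|\le C_b\big(m+\max_i\|y_i\|^2\big).$$

Taking differences produces independent signs, whatever the coefficient law.

**Lemma A.1.** We have $\mathbb P(J\subseteq S)\le(2\theta)^{|J|}$ for every set $J$, and $2\theta I\preceq\Sigma\preceq4M^2\theta I$. Moreover, $(S,x)$ can be realized as
$$x=\sum_{l=1}^s\varepsilon_lp_l.$$
Here the $p_l$ have entries at most $2M$ in absolute value and are supported on disjoint blocks of size one or two that partition $S$. The $\varepsilon_l$ are uniform signs, independent of each other, of the blocks and of the $p_l$.

*Proof.* For the first claim, sum over the ways of splitting $J$ between $S^{(1)}$ and $S^{(2)}$. If $\mu$ is the mean of the coefficient law, then
$$\Sigma=2\theta I+2\mu^2\theta\,\frac{r-s}{r-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}r\Big),$$
which gives the second claim.

Make each index of $S^{(1)}\cap S^{(2)}$ a block. Form the other blocks by matching $S^{(1)}\setminus S^{(2)}$ to $S^{(2)}\setminus S^{(1)}$ uniformly at random. Given the blocks, exchanging $x^{(1)}$ and $x^{(2)}$ on any collection of them preserves the joint law and negates $x$ there. So we may take $p_l$ to be the restriction of $x$ to block $l$, and multiply by fresh signs. ∎

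**Lemma A.2.** Let $\psi$ apply an odd function $\psi_k$ to coordinate $k$, where $|\psi_k|\le b$ on $[-2M,2M]$. The following hold w.h.p.

- (a) $\|\psi(X)\|\le C_1b\sqrt N$, where $C_1$ is absolute.
- (b) $\|X\psi(X)^\top-m\,\mathbb Ex\psi(x)^\top\|\lesssim b\sqrt{N(s+\log r)}$.
- (c) $\max_k\|X^{\setminus k}_{\Omega_k}\|^2\lesssim\theta N+s+\log r$.

*Proof.* By Chernoff's bound, w.h.p. $|\Omega_k|\le3N$ and $|\Omega_j\cap\Omega_k|\lesssim\theta N+\log r$ for all $j\ne k$. Condition on the blocks and on the vectors $p_{il}$ of all columns. By oddness, $\psi(X_i)=\sum_l\varepsilon_{il}\psi(p_{il})$. Separating the first and second index of each block writes each of $X$ and $\psi(X)$ as a sum of two matrices, each having independent signs. Now (T2) gives (a). With a union bound over $k$, it also gives (c).

For (b), write
$$X\psi(X)^\top=\sum_iQ_i+\sum_i\sum_{l\ne l'}\varepsilon_{il}\varepsilon_{il'}\,p_{il}\psi(p_{il'})^\top,\qquad Q_i=\sum_lp_{il}\psi(p_{il})^\top.$$
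Unconditionally, the $Q_i$ are i.i.d. with mean $\mathbb Ex\psi(x)^\top$. Each is block diagonal, has norm $\lesssim b$, and is supported on $S_i\times S_i$. So (T1), with $v\lesssim b^2\theta$, bounds the deviation of $\sum Q_i$ by $O(b\sqrt{N\log r})$.

For the second sum, condition as before. By decoupling [28, Section 6.1], its expected norm is at most $4\,\mathbb E\|X\psi(\tilde X)^\top\|$, where $\tilde X$ uses fresh signs. Split both factors as above. By Jensen's inequality, replacing the signs by Gaussians in each of the four products costs a constant factor.

After dividing the two factors by $2M$ and $b$, stack them into a matrix $\Gamma$ with $2r$ rows. The product is then an off-diagonal block of $\Gamma\Gamma^\top-\mathbb E\Gamma\Gamma^\top$. Apply (T3) with column sums $2s$ and row sums $3N$. ∎

Next we show that interference rarely activates a coordinate.

**Lemma A.3.** $\mathbb P(k\in F)\le2\theta^4$ for every $k$.

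*Proof.* Let $g=G^k$, and let $\xi$ have the coefficient law. Maclaurin's inequality gives
$$\mathbb Ee^{\lambda\langle g,x^{(1)}\rangle}\le\Big(\frac1r\sum_j\mathbb Ee^{\lambda\xi g_j}\Big)^s\le\exp\Big(\theta\sum_j(\mathbb Ee^{\lambda\xi g_j}-1)\Big).$$
Multiply by the same bound for $-\lambda$, and use $\cosh t-1\le t^2e^{|t|}/2$. For $\lambda>0$ this gives
$$\log\mathbb Ee^{\pm\lambda\nu_k}\le\theta\lambda^2M^2\sum_jg_j^2e^{\lambda M|g_j|}.$$
Put $\ell=\log(1/\theta)$, $\lambda=20\ell/\tau$ and $b=80M\gamma/\tau=o(1)$. Separating the $s$ largest entries of $g$, the right side is
$$\lesssim\ell\big(\ell\theta^{1-b}+\kappa\ell e^{b\ell/\sqrt s}\big).$$
The first term in parentheses is $o(1)$. If $s\ge\ell^2$, the second is $o(1)$ by (3). If $s<\ell^2$, then $\ell\le\mu_2\log d$ shows that the second is $\lesssim d^{b\mu_2-1}\log^3d=o(1)$.

Hence $\mathbb Ee^{\pm\lambda\nu_k}\le1/\theta$. Since $e^{-\lambda\tau/4}=\theta^5$, Markov's inequality finishes the proof. ∎

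The next estimate takes the place of RIP for $W$. The argument follows the random submatrix bounds of [22].

**Lemma A.4.** For a fixed unit vector $v$ and a fixed matrix $\Gamma$ with $r$ columns,
$$\mathbb E\sup\big\{\|\Gamma q\|^2:\ |q_k|\le|v_k|\mathbf 1_{k\in T}\text{ for all }k\big\}\lesssim\theta\max_k\|\Gamma_k\|^2+\theta^2\|\Gamma\|^2.$$

*Proof.* It suffices to treat $F$, $S^{(1)}$ and $S^{(2)}$ separately. By Lemma A.3, $F$ contributes at most $2\theta^4\|\Gamma\|^2$. For $S^{(1)}$, the supremum of $\|\Gamma q\|$ equals
$$\Psi=\sup_{\|y\|=1}\sum_{k\in S^{(1)}}|v_k|\,|\langle y,\Gamma_k\rangle|.$$
Since $\Psi^2$ is convex in the indicator of $S^{(1)}$, passing to $s$ independent uniform indices $k_l$ can only increase its mean [15, Theorem 4]. For each $y$, the expected sum is at most $\theta\|\Gamma\|$. Symmetrization and contraction [17, Theorem 4.12] give
$$(\mathbb E\Psi^2)^{1/2}\le\theta\|\Gamma\|+4\Big(\mathbb E\Big\|\sum_l\varepsilon_lv_{k_l}\Gamma_{k_l}\Big\|^2\Big)^{1/2}\le\theta\|\Gamma\|+4\sqrt\theta\max_k\|\Gamma_k\|.$$
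The set $S^{(2)}$ has the same law. ∎

**Lemma A.5.** $\mathbb ER=0$, and $\mathbb E\langle v,R\rangle^2\lesssim\theta\kappa$ for every unit vector $v$.

*Proof.* The function $f(x)=\langle v,R(x)\rangle$ is odd and $x$ is symmetric, so $\mathbb Ef=0$.

*Removing one coefficient.* Choose $J$ uniformly from $S^{(1)}$. Put $\xi=x_J^{(1)}$, $S^-=S^{(1)}\setminus\{J\}$ and $x^-=x-\xi e_J$. Let $\mathcal F$ be generated by $S^-$, $S^{(2)}$ and the values on these two supports. Given $\mathcal F$, the index $J$ is uniform outside $S^-$, and $\xi$ is an independent draw from the coefficient law.

Define $\nu^-$ and $u^-$ from $x^-$, and let
$$T^-=S^-\cup S^{(2)}\cup\{k:|\nu_k^-|>\tau/2\}\subseteq T.$$
Put $q=v\circ\varphi'(u^-)$, which vanishes outside $T^-$. For every $j$ and $|t|\le M$, we claim that
$$\partial_jf(t):=f(x^-+te_j)-f(x^-)=t(G^\top q)_j+\alpha_j(t)+\beta_j(t),\tag{5}$$
where
$$|\alpha_j(t)|\lesssim\sum_{k\in T^-}|v_k|G_{kj}^2,\qquad|\beta_j(t)|\lesssim|v_j||\nu_j^-|.$$
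For $k\ne j$, the coordinate $R_k$ changes by $\varphi(u_k^-+tG_{kj})-\varphi(u_k^-)$. This is zero when $k\notin T^-$, and Taylor's formula gives the first two terms of (5). The term $\beta_j$ comes from $k=j$: since $G_{jj}=0$, we have $|R_j|\lesssim|\nu_j^-|$ at both points.

Apply Lemma A.4 to $G^\top$ and to $(G\circ G)^\top$. Also note that $\mathbb E(\nu_j^-)^2\lesssim\mathbb E\nu_j^2+\mathbb EG_{jJ}^2\lesssim\kappa$. We obtain
$$\mathbb E\sum_j\sup_{|t|\le M}\partial_jf(t)^2\lesssim\theta L^2+\theta^2L^4+\kappa\lesssim\kappa.\tag{6}$$
Averaging over $J$ gives $\mathcal E:=\mathbb E(f(x)-f(x^-))^2\lesssim\kappa/r$.

*From increments to the variance.* Efron–Stein, applied to the values on $S^{(1)}$, gives
$$\mathbb E\operatorname{Var}(f\mid S^{(1)},x^{(2)})\le s\mathcal E.$$
Let $\bar f=\mathbb E[f\mid S^{(1)},x^{(2)}]$. The walk on $s$-sets that swaps one element has spectral gap $r/(s(r-s))\ge1/s$ [11]. Compare both ends of a swap with their intersection. By Jensen's inequality, the mean squared change of $\bar f$ is at most $4\mathcal E$. The Poincaré inequality then gives $\mathbb E\operatorname{Var}(\bar f\mid x^{(2)})\le2s\mathcal E$.

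Thus $\mathbb E\operatorname{Var}(f\mid x^{(2)})\le3s\mathcal E$. By symmetry the same holds given $x^{(1)}$. Efron–Stein now yields $\operatorname{Var}f\le6s\mathcal E\lesssim\theta\kappa$. ∎

Lemma A.5 bounds $\|A^*\mathbb ExR^\top\|$ by $O(L\theta\sqrt\kappa)$. On sparse vectors, the correction $\Lambda U$ in step 3 removes the factor $L$.

**Lemma A.6.** $\|A^*\,\mathbb E[x(R-\bar\Lambda\nu)^\top]\|_{[2s]}\lesssim\theta\sqrt\kappa$.

*Proof.* Fix a $2s$-sparse unit vector $v$, and keep the notation of the previous proof. The function $g(x)=\langle v,R-\bar\Lambda\nu\rangle$ is odd. It satisfies (5) with $q-\bar\Lambda v$ in place of $q$. Since $\|G^\top\bar\Lambda v\|\lesssim\kappa$, it also satisfies (6), and
$$\mathbb Eg(x)^2+\mathbb Eg(x^-)^2\lesssim\theta\kappa.$$

Fix a unit vector $y\in\mathbb R^d$. Let $p=A^{*\top}y$, let $\bar p$ be the average of its entries, and put $\pi(t)=tp-\mu\bar p\mathbf 1$, where $\mu=\mathbb E\xi$. For $|t|\le M$ we have $\|\pi(t)\|\lesssim L$. By RIP and $|\bar p|\le L/\sqrt r$, the restriction of $\pi(t)$ to the support of $v$ has norm $\lesssim1$.

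By symmetry and $\mathbb Eg=0$,
$$\mathbb E[\langle p,x\rangle g]=2\,\mathbb E[\langle p,x^{(1)}\rangle g]=2s\,\mathbb E[\pi_J(\xi)g(x^-)]+2s\,\mathbb E[\pi_J(\xi)\,\partial_Jg(\xi)].\tag{7}$$
We must show that this is $O(\theta\sqrt\kappa)$.

For the first term,
$$\mathbb E[\pi_J(\xi)\mid\mathcal F]=-\frac{\mu}{r-s+1}\sum_{j\in S^-}(p_j-\bar p)$$
has $L^2$ norm $\lesssim\sqrt\theta L/r$. So the first term is $\lesssim\theta\sqrt\kappa\cdot\sqrt{\theta\kappa}$ in absolute value.

The second term of (7) is $2s/(r-s+1)$ times the average, over $t=\xi$, of
$$\sum_j\pi_j(t)\,\mathbb E[\mathbf 1_{j\notin S^-}\partial_jg(t)].$$
It remains to bound this sum by $O(\sqrt\kappa)$. By Cauchy–Schwarz and (6), dropping the indicators changes it by $O(L\sqrt{\theta\kappa})=O(\kappa)$. We then treat the three terms of (5).

*The term $\beta$.* The vector $\mathbb E\beta(t)$ lies on the support of $v$ and has norm $\lesssim\sqrt\kappa$. It contributes $O(\sqrt\kappa)$.

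*The term $\alpha$.* We have $\|\mathbb E\alpha(t)\|\lesssim\theta\|(G\circ G)^\top|v|\|$. Restrict $G\circ G$ to the at most $2s$ rows in the support of $v$, and split off the $s$ largest entries of each row. The large part has row sums $\lesssim1$ and column sums $\lesssim L^2$. The other part has entries $\lesssim1/s$, so its column sums are $\lesssim1$, and its row sums are $\lesssim L^2$. By Schur's test, both parts have norm $\lesssim L$. The contribution is $O(L\cdot\theta L)=O(\kappa)$.

*The linear term.* We have
$$|\varphi'(u_k)-\varphi'(u_k^-)|\lesssim\mathbf 1_{J=k}+\mathbf 1_{k\in T^-}|G_{kJ}|.$$
The set $T^-$ is $\mathcal F$-measurable, and $\mathbb E[|G_{kJ}|\mid\mathcal F]\lesssim L/\sqrt r$. Hence the $2s$-sparse vector $v'=\mathbb Eq-\bar\Lambda v$ satisfies $\|v'\|\lesssim1/r+\theta L/\sqrt r$. Moreover,
$$\|G^\top v'\|\le L\|Wv'\|+\|Dv'\|\lesssim L\sqrt s\,\|v'\|.$$
The contribution is therefore $\lesssim L^2\sqrt s\,(1/r+\theta L/\sqrt r)\le\kappa+\kappa^{3/2}$. ∎

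Finally, we control the matrix of remainders. This is where the two cases of (A5) differ.

**Lemma A.7.** W.h.p., $\|R(X)\|=o(\sqrt N)$ and $\|XR(X)^\top-m\,\mathbb ExR^\top\|=o(N/L)$.

*Proof under (A5a).* Here $L^2s\log r=o(N)$. Lemma A.5 and (T1) give
$$\mathbb E\|R(X)\|^2\lesssim\kappa N+L^2s\log r=o(N).$$
For the second claim, apply (T1) to $xR^\top$, whose norm is $\lesssim Ls$. Let $v$ be a unit vector. Then $\mathbb E\|x\|^2\langle v,R\rangle^2\lesssim s\theta$. Lemma A.1 and Khintchine's inequality give $\mathbb E\langle v,x\rangle^4\lesssim1$. Since $\|R\|^2\lesssim s+|F|$, Lemma A.3 gives
$$\mathbb E\|R\|^2\langle v,x\rangle^2\lesssim s\theta+\sum_k\mathbb P(k\in F)^{1/2}\lesssim s\theta+r\theta^2=2s\theta.$$
So the expected deviation is $\lesssim\sqrt{Ns\log r}+Ls\log r=o(N/L)$.

*Proof under (A5b).* Here $L\lesssim1$. Fix a unit vector $v$, put $f=\langle v,R\rangle$, and condition on the $p_l$ of Lemma A.1. Let $\Gamma$ be $D$ or $D+G$. By Taylor's formula, flipping $\varepsilon_l$ changes $\langle v,\varphi(\Gamma x)\rangle$ by at most a constant times
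$$\big|\langle\Gamma^\top(v\circ\varphi'(\Gamma x)),p_l\rangle\big|+\sum_k|v_k|(\Gamma p_l)_k^2.$$
The blocks are disjoint and have size at most two. So the squares of these changes sum to $O(\|\Gamma\|^2+\|\Gamma\circ\Gamma\|^2)=O(1)$. The conditional mean of $f$ is zero, and concentration on the cube [7, Theorem 5.3] gives $\|f\|_{L^{12}}\lesssim1$.

Lemma A.5 gives $\|f\|_{L^2}\lesssim\theta$. By Hölder's inequality,
$$\|f\|_{L^3}\le\|f\|_{L^2}^{3/5}\|f\|_{L^{12}}^{2/5}\lesssim\sigma:=\theta^{3/5}.$$
For small $\gamma$ we have $\mathbb ERR^\top\preceq\sigma^2I$. Let $\zeta$ be an independent vector of uniform signs. The vector
$$\sigma^{-1}\big(R+(\sigma^2I-\mathbb ERR^\top)^{1/2}\zeta\big)$$
is centered and isotropic. Its marginals have bounded third moments, and its squared norm is $\lesssim s/\sigma^2+r$. Apply (T4) to this vector and to $\zeta$. The triangle inequality gives
$$\|R(X)\|^2\lesssim\sigma^2m+s=\theta^{1/5}N+s=o(N).$$
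Finally, $\|X\|\lesssim\sqrt N$ by Lemma A.2(a), and $m\|\mathbb ExR^\top\|\lesssim N\sqrt\kappa$ by Lemma A.5. Both $XR(X)^\top$ and its mean therefore have norm $o(N)=o(N/L)$. ∎
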